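# On Quasiconvex Functions Which Are Almost Convexifiable

Claude

*Autonomous unpublished manuscript*

**Abstract** A lower semi-continuous quasiconvex function $f$ on $\mathbb R^n$ is convex exactly when the support function $F(u,t)$ of its level set is concave in the level $t$ for each direction $u$. What remains of this theorem of Crouzeix when concavity holds only outside a set of pairs $(u,t)$ of measure $\varepsilon$? We take $n\ge2$ and an interval of levels over which the level sets are nonempty and compact. For $f$ Lipschitz and $0<N\le1$, we build a convex function whose level sets have the same supporting hyperplanes as those of $e^{Nf}$, over the middle third of the interval, outside a set of measure $O(\varepsilon+N^{-1/3}\varepsilon^{2/3})$. The exponent $2/3$ is optimal, and without scaling no bound tending to zero with $\varepsilon$ exists. Next, when the mean width of the level sets is continuous and strictly increasing, we characterize the functions which are convexifiable outside arbitrarily small sets of hyperplanes. Quasiconvex differences of convex functions without critical points over the interval are among them, and so is the ratio $x_2/x_1$ on a disc of the positive orthant.

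**Keywords** Quasiconvexity, Convexifiability, Support Functions, Stability, Lusin Property, Afriat's Inequalities

**Mathematics Subject Classification** 26B25 · 52A20 · 91B42

## 1 Introduction.

A lower semi-continuous (lsc) quasiconvex function $f$ is described by its closed convex level sets $S_t(f)=\{x:f(x)\le t\}$, hence by its dual function
$$F(u,t)=\sup_x\,[\langle u,x\rangle : f(x)\le t].$$
Crouzeix [6,7], [8, Theorem 4.1] proved that $f$ is convex if and only if each function $F_u=F(u,\cdot)$ is concave. Consequently $f$ is convexifiable, that is, $k\circ f$ is convex for some continuous strictly increasing $k$, if and only if one $k$ makes all the functions $F_u\circ k^{-1}$ concave.

In consumer theory, $F$ is, up to signs, the expenditure function. Its gradient in $u$ is the compensated demand, and the question is whether a concave utility accounts for this demand. The problem goes back to de Finetti [9] and Fenchel [12]. Necessary and sufficient conditions were given by Kannai [15], Crouzeix [6,8] and Connell and Rasmusen [5]. They require a control which is uniform over whole level sets, and very smooth functions fail them. The ratio $x_2/x_1$ is an example [8], see also [2,19,20].

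Two ways around this failure are known. One may approximate the preferences by concavifiable ones [14,16], and then the demand is only approximated. One may instead reproduce finitely many observations [1] or finitely many compact level sets [8,15] exactly. For arbitrary infinite data, the theorems of Reny [21] and of De Pascale and Pegon [10] give a utility which is only quasiconcave.

In this paper, we ask for exact agreement with a convex function on a set of supporting hyperplanes of nearly full measure. Throughout, $n\ge2$ and the level sets under consideration are nonempty and compact, a restriction which Crouzeix's theorem does not have.

Our main result, Theorem 4.1, is a stable form of that theorem. Each $F_u$ is assumed concave only outside an exceptional set of levels. These sets may vary arbitrarily with $u$, provided their mean measure is at most $\varepsilon$. For Lipschitz $f$, after an exponential scaling as mild as one wishes, one convex function then has the right supporting hyperplanes and support points outside a set of measure $O(\varepsilon^{2/3})$, over the middle third of the levels. Theorem 5.1 shows that neither the exponent nor the need for a scaling can be improved.

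The same method removes the uniformity from the convexifiability conditions. Theorem 6.1 identifies the set of hyperplanes on which exponential scalings succeed, up to arbitrarily small measure, by a pointwise condition on each $F_u$ separately. Theorem 6.2 treats arbitrary scalings when the mean width is continuous and strictly increasing, and its conditions involve only two directions at a time. We end with differences of convex functions and with the ratio.

We know of no earlier result of this kind. The Lusin theorems of Azagra and Hajłasz [3] start from a convex function and improve its smoothness, whereas here convexity is the property to be gained.

## 2 Notation.

We denote by $B$ the closed unit ball of $\mathbb R^n$, by $\Sigma$ the unit sphere and by $\sigma$ its uniform probability measure. The Lebesgue measure of a set $X$ is $|X|$, and $\mu$ is the product of $\sigma$ with Lebesgue measure on $\mathbb R$. The sections of $E\subseteq\Sigma\times\mathbb R$ are $E_u\subseteq\mathbb R$ and $E_t\subseteq\Sigma$.

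The function $f:\mathbb R^n\to(-\infty,+\infty]$ is lsc and quasiconvex, and $S_t=S_t(f)$. An interval $I=[a,b]$ is fixed such that **$S_a$ is nonempty and $S_b$ is bounded**. On $\mathbb R^n\times I$ the function $F$ is finite, Borel, sublinear in $u$ and nondecreasing in $t$.

When $F(\cdot,t)$ is differentiable at $u$, its gradient $x(u,t)$ is the only maximizer of $\langle u,\cdot\rangle$ on $S_t$. A pair $(u,t)\in\Sigma\times(a,b)$ is **ordinary** if $x(u,t)$ exists and $F_u$ has a finite derivative at $t$. Almost every pair is ordinary.

A **scaling** is a continuous strictly increasing function $k$. Let $g:\mathbb R^n\to(-\infty,+\infty]$ be convex, with dual function $G$. We say that $(g,k)$ **matches** $f$ at $(u,t)$ if
$$G(u,k(t))=F(u,t).$$
This means that $S_{k(t)}(g)$ and $S_t(f)$ have the same supporting hyperplane with normal $u$. The set of such pairs is measurable, since $G$ is lsc in one variable and monotone in the other. Each $G_u$ is concave by the convexity of $g$.

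For $N>0$ we set $k_N(t)=e^{Nt}$ and $\omega_N(s)=(e^{Ns}-1)/N$. We also set $k_0(t)=t$ and $\omega_0(s)=s$.

A function is **concave on a set** $X\subseteq\mathbb R$ if it satisfies the concavity inequality at all triples of points of $X$. We write $\psi(\tau)=O_{ap}((\tau-t)^2)$ if, for some $K$, the inequality $|\psi(\tau)|\le K(\tau-t)^2$ holds on a set of density one at $t$.

We use the Hardy–Littlewood inequality in the following form. For a finite measure $\rho$ on $\mathbb R$,
$$\big|\{t:\rho([t-s,t+s])>Ks\ \text{ for some } s>0\}\big|\le 4\rho(\mathbb R)/K. \tag{1}$$

## 3 Support Points and Missing Directions.

Matching is governed by the inequalities
$$\langle u,x(u',t')\rangle\le F(u,t)+F_u'(t)\,\omega_N(t'-t). \tag{2}$$
They are a form of Afriat's inequalities, and part a) below is his construction [1].

**Lemma 3.1** *a) Let $N>0$, and let $Z$ be a set of ordinary pairs on which $F_u'(t)$ has a positive lower bound. Assume (2) for all $(u,t),(u',t')\in Z$. Then there is a finite coercive convex $g$ such that $(g,k_N)$ matches $f$ on $Z$. Moreover, for $(u,t)\in Z$, the point $x(u,t)$ minimizes both $f$ and $g$ on the half-space $\{x:\langle u,x\rangle\ge F(u,t)\}$.*

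*b) Let $N\ge0$. If $(g,k_N)$ matches $f$ on a measurable set $A$, then (2) holds for all $(u,t),(u',t')$ in a subset of $A$ of full measure.*

*Proof* a) Take
$$g(x)=\max\Big\{\operatorname{dist}(x,S_b),\ \sup_{(u,t)\in Z}e^{Nt}\Big[1+N\,\frac{\langle u,x\rangle-F(u,t)}{F_u'(t)}\Big]\Big\}.$$
This function is finite, convex and coercive. By (2), $g(x(u',t'))=e^{Nt'}$ for $(u',t')\in Z$. For $(u,t)\in Z$, the corresponding affine term shows that $g\ge e^{Nt}$ on the half-space, with strict inequality in its interior. This gives the assertions on $g$. Finally, $f\ge t$ on the half-space, because $F_u(\tau)<F_u(t)$ for $\tau<t$.

b) Keep the ordinary pairs $(u,t)\in A$ such that $t$ is a density point of $A_u$ and $u$ is a density point of the cone generated by $A_t$. Let $(u,t)$ and $(u',t')$ be two of them.

The sublinear function $G(\cdot,k_N(t'))$ equals $F(\cdot,t')$ on a set of density one at $u'$. Hence it is finite near $u'$, and its only subgradient there is $x(u',t')$. Therefore $\langle u,x(u',t')\rangle\le G_u(k_N(t'))$.

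The concave function $G_u$ has derivative $F_u'(t)/k_N'(t)$ at $k_N(t)$. Its tangent inequality gives (2). $\square$

The left side of (2) is at most $F(u,t')$, but $t'$ may be an exceptional level for $u$. We must therefore bound it using only directions which behave well at level $t'$. The next lemma does this. Its proof is a volume comparison, in the spirit of Minty's parametrization [18] and of McMullen's estimate for inner parallel bodies [17].

Let $W\subseteq\Sigma\times I$ be a compact set on which $F$ is continuous, and let $C_t=\{\lambda v:\lambda\ge0,\ v\in W_t\}$. For $0<\theta\le1$, let $W^\theta$ be the set of $(u',t)\in W$ such that $x(u',t)$ exists and, for **every** $u\in\Sigma$, some $v$ satisfies
$$v\in C_t\cap B,\qquad v+\theta u\in C_t,\qquad \theta\langle u,x(u',t)\rangle\le F(v+\theta u,t)-F(v,t). \tag{3}$$

**Lemma 3.2** *The set $W^\theta$ is measurable, and for each $t$*
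$$\sigma(W_t\setminus W^\theta_t)\le(1+\theta)^n\,(1-\sigma(W_t)).$$
*Moreover, $\mu(W\setminus W^\theta)\to0$ as $\theta\to0$.*

*Proof* Set
$$c(u,t)=\max_v\Big[\frac{F(v+\theta u,t)-F(v,t)}{\theta}: v\in C_t\cap B,\ v+\theta u\in C_t\Big],$$
with $\max\emptyset=-\infty$. By compactness, $c$ is upper semi-continuous. A pair $(u',t)\in W$ at which $x(u',t)$ exists is outside $W^\theta$ if and only if $\langle u,x(u',t)\rangle>c(u,t)$ for some $u$. Such pairs form the projection of a Borel set, which is measurable.

Fix $t$. The set $O=\bigcup_{u\in\Sigma}\{x:\langle u,x\rangle>c(u,t)\}$ is a countable union of open half-spaces $\{x:\langle u_i,x\rangle>c_i\}$, with $u_i\in\Sigma$ and real $c_i\ge c(u_i,t)$.

Fix $m$. For $i\le m$, let $A_i$ be the set of nonzero $v\in C_t\cap B$ such that $x(v,t)$ exists, the number $\max_{l\le m}[\langle u_l,x(v,t)\rangle-c_l]$ is positive, and $i$ is the first index which attains it.

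*The set $A_i+\theta u_i$ does not meet $C_t$.* Otherwise, for some $v\in A_i$, convexity would give
$$c(u_i,t)\ge\frac{F(v+\theta u_i,t)-F(v,t)}\theta\ge\langle u_i,x(v,t)\rangle>c_i.$$

*The sets $A_i+\theta u_i$ are pairwise disjoint.* Suppose $v+\theta u_i=v'+\theta u_j$ with $v\in A_i$ and $v'\in A_j$. Put $x=x(v,t)$ and $x'=x(v',t)$. Then
$$0=\langle v,x-x'\rangle+\langle v',x'-x\rangle+\theta\langle u_i-u_j,x-x'\rangle.$$
The first two terms are nonnegative because $x$ and $x'$ are maximizers. The third is nonnegative by the choice of $i$ and $j$. Hence $\langle v,x'\rangle=\langle v,x\rangle$. Uniqueness of the maximizer gives $x=x'$, and then $i=j$.

Translations preserve volume. Adding the volumes and letting $m\to\infty$, we obtain
$$|B|\,\sigma(W_t\setminus W^\theta_t)\le\big|\big((C_t\cap B)+\theta B\big)\setminus C_t\big|.$$
The set on the right lies in $(1+\theta)B\setminus C_t$, which gives the first estimate. It also decreases to the empty set as $\theta\to0$, since $C_t$ is closed. Dominated convergence gives the last assertion. $\square$

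Let us write $\Delta(v,t,s)=F(v,t+s)+F(v,t-s)-2F(v,t)$.

**Lemma 3.3** *Let $(u',t')\in W^\theta$ and $\delta>0$, with $[t'-\delta,t'+\delta]\subseteq I$. Assume that*
$$\big|\{s\in(0,\delta):|\Delta(v,t',s)|>Ks^2\}\big|\le\delta/4 \tag{4}$$
*for every $v\in W_{t'}$. Let $u\in\Sigma$, and let $\ell$ be an affine function such that $F_u\le\ell$ on $[t'-\delta,t'+\delta]$ outside a set of measure at most $\delta/4$. Then*
$$\langle u,x(u',t')\rangle\le\ell(t')+\frac{3K\delta^2}{2\theta}.$$

*Proof* Take $v$ as in (3) at level $t'$, and put $z=v+\theta u$. Three sets of measure at most $\delta/4$ cannot cover $(0,\delta)$. So there is $s\in(0,\delta)$ with
$$|\Delta(v,t',s)|\le K\delta^2|v|,\qquad|\Delta(z,t',s)|\le K\delta^2|z|,\qquad F_u(t'\pm s)\le\ell(t'\pm s).$$
The function $H=\frac12[F(\cdot,t'+s)+F(\cdot,t'-s)]$ is sublinear, and $H(u)\le\ell(t')$. Since $|v|+|z|\le3$,
$$\theta\langle u,x(u',t')\rangle\le F(z,t')-F(v,t')\le H(z)-H(v)+\tfrac32K\delta^2\le\theta H(u)+\tfrac32K\delta^2.\qquad\square$$

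## 4 When a Quasiconvex Function Nearly Passes the Test.

After an affine change of the levels, we may take $I=[-3,3]$. Put $J=[-1,1]$.

**Theorem 4.1** *Let $f$ be lsc and quasiconvex, with $S_{-3}\neq\emptyset$ and $\operatorname{diam}S_3\le D$, where $D>0$. Let $\varepsilon>0$, and let $E\subseteq\Sigma\times I$ be a Borel set such that*
$$\mu\big((\Sigma\times I)\setminus E\big)\le\varepsilon\qquad\text{and}\qquad F_u\text{ is concave on }E_u\text{ for every }u\in\Sigma.$$
*Then, for all $L>0$ and $0<N\le1$, there is a finite coercive convex $g$ such that $(g,k_N)$ matches $f$ at every $(u,t)\in\Sigma\times J$ with $F_u'(t)\ge1/L$, outside a set of measure at most*
$$140\Big[\varepsilon+\Big(\frac{nLD}N\Big)^{1/3}\varepsilon^{2/3}\Big].$$
*At the pairs which remain, $x(u,t)$ minimizes both $f$ and $g$ on $\{x:\langle u,x\rangle\ge F(u,t)\}$.*

If $f$ is $L$-Lipschitz on $\mathbb R^n$, then $S_t+(s/L)B\subseteq S_{t+s}$ for $s>0$. In that case the condition $F_u'(t)\ge1/L$ holds almost everywhere. The hypothesis of Crouzeix's theorem corresponds to $\varepsilon=0$, where the bound vanishes for every $N$.

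*Proof* Put $\Lambda=nLD/N$ and
$$\beta=\min\Big\{\frac12,\ \frac13\Big(\frac\varepsilon\Lambda\Big)^{1/3}\Big\},\qquad K=\frac N{6nL\beta^2},\qquad\theta=\frac1n.$$

a) Let $W_0$ be the Borel set of $(v,t')\in\Sigma\times J$ which satisfy (4) for all $\delta\in(0,1]$. Fix $v$ and put $e(v)=|I\setminus E_v|$.

Assume first $e(v)<1/2$. The least concave majorant $\varphi$ of $F_v|_{E_v}$ is defined at least on $[-5/2,5/2]$. It equals $F_v$ on $E_v$ and has oscillation at most $D$. Its slopes on $[-2,2]$ are therefore at most $2D$ in absolute value, and the restriction $\rho$ of $-\varphi''$ to $[-2,2]$ has mass at most $4D$. For $t'\in J$ and $0<s\le1$,
$$|\varphi(t'+s)+\varphi(t'-s)-2\varphi(t')|\le s\,\rho([t'-s,t'+s]).$$
Hence $(v,t')\in W_0$ as soon as $t'\in J\cap E_v$ and, for all $s>0$,
$$\rho([t'-s,t'+s])\le Ks,\qquad\big|[t'-s,t'+s]\cap(I\setminus E_v)\big|\le s/4.$$
By (1), this excludes a set of $t'\in J$ of measure at most $17e(v)+16D/K$. The same bound is trivial when $e(v)\ge1/2$.

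By Lusin's theorem, there is a compact $W\subseteq W_0$ on which $F$ is continuous and whose complement in $\Sigma\times J$ has measure at most $18\varepsilon+16D/K$. Since $(1+\theta)^n<3$, Lemma 3.2 gives
$$\mu\big((\Sigma\times J)\setminus W^\theta\big)\le72\varepsilon+64D/K=72\varepsilon+384\Lambda\beta^2.$$

b) Let $V$ be the set of $(u,t)\in E$ such that
$$\big|[t-r,t+r]\cap(I\setminus E_u)\big|\le\beta r/8\qquad\forall r>0.$$
By (1), its complement in $\Sigma\times I$ has measure at most $\varepsilon+32\varepsilon/\beta$. Let $Z$ be the set of ordinary pairs in $W^\theta\cap V$ with $F_u'(t)\ge1/L$. The measure discarded is at most
$$73\varepsilon+384\Lambda\beta^2+32\varepsilon/\beta\le137\varepsilon+139\Lambda^{1/3}\varepsilon^{2/3}.$$

c) It remains to check (2) for $(u,t),(u',t')\in Z$. It is clear if $t=t'$. Otherwise put $s=t'-t$ and $\delta=\beta|s|\le1$.

The set $E_u$ accumulates at $t$ from both sides. Hence the tangent $\ell(\tau)=F_u(t)+F_u'(t)(\tau-t)$ majorizes $F_u$ on $E_u$. The definition of $V$, with $r=2|s|$, shows that $E_u$ misses a set of measure at most $\delta/4$ in $[t'-\delta,t'+\delta]$. Lemma 3.3 now gives
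$$\langle u,x(u',t')\rangle\le F(u,t)+F_u'(t)s+\frac{Ns^2}{4L}.$$
One has $e^y-1-y\ge y^2/4$ for $y\ge-2$, and $|Ns|\le2$. So the last term is at most $F_u'(t)(\omega_N(s)-s)$. This proves (2), and Lemma 3.1 a) concludes. $\square$

## 5 Can One Do Better?

**Theorem 5.1** *For each $n\ge2$ there are constants $D,c>0$ with the following properties. In both statements, $f$ is $1$-Lipschitz and satisfies the hypotheses of Theorem 4.1 with $D$ and $\varepsilon$.*

*a) For each $N\in(0,1]$ there is $c_N>0$ such that, for every small $\varepsilon>0$, some $f$ has this property: for every convex $g$, the pair $(g,k_N)$ fails to match $f$ on a subset of $\Sigma\times J$ of measure at least $c_N\varepsilon^{2/3}$.*

*b) For every $\varepsilon>0$, some $f$ has this property: for every convex $g$, the pair $(g,k_0)$ fails to match $f$ on a subset of $\Sigma\times J$ of measure at least $c$.*

*Proof* **1. A moving polygon.** Let $0<\eta\le\lambda\le2$ and $w>0$. With $r=\max(|t|-\eta,0)$, define
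$$\Phi(y,t)=\max\Big\{\eta-|t|,\ \ -r-\frac yw\min(r,\lambda),\ \ -\max(r,\lambda)-\frac yw\lambda\Big\}.$$
The second term minus the third equals $\max(\lambda-r,0)(1+y/w)$. It follows that $\Phi$ equals

- the first term when $y\ge0$;
- the second term when $-w\le y\le0$ and $|t|\ge\eta$;
- the third term when $y\le-w$ and $|t|\ge\eta$, and for all $t$ when $y\le-2w$.

The first and third terms are concave and $1$-Lipschitz in $t$. So is the second when $-w\le y\le0$, being then a concave nonincreasing $1$-Lipschitz function of $r$. Thus $\Phi$ is $1$-Lipschitz in $t$. Outside the rectangle $[-2w,0]\times(-\eta,\eta)$, each $\Phi(y,\cdot)$ agrees with a concave function.

For $|t|\le4$, let $T_t$ be the convex hull, in the plane of the first two coordinates, of
$$(0,0),\quad(-\lambda/w,0),\quad(0,4+\eta-|t|),\quad(-\min(r,\lambda)/w,\,4-r),\quad(-\lambda/w,\,4-\max(r,\lambda)).$$
Its support function is $u_2[4+\Phi(u_1/u_2,t)]$ when $u_2>0$, and does not depend on $t$ when $u_2\le0$.

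**2. The functions.** For $i=1,\dots,m$, take $y_i,t_i\in[0,1/2]$ and $a_i>0$, with $\sum a_i\le1$ and $\sum a_i\lambda/w\le1$. Let $\Pi_i$ be the linear map which replaces $x_2$ by $x_2-y_ix_1$. Set
$$S_t=\sum_ia_i\Pi_iT_{t-t_i}+2\sqrt n\,(t+3)\operatorname{conv}\{\pm e_1,\dots,\pm e_n\},\qquad t\in I,$$
and $S_t=S_3+(t-3)B$ for $t>3$.

For $u\in\Sigma$, all slopes of $F_u$ are at least $1$. So these are the level sets of a $1$-Lipschitz quasiconvex function $f$ with minimum $-3$. The diameter of $S_3$ is bounded in terms of $n$.

Write $y=u_1/u_2$. Let $E$ be the complement of the set of pairs such that $u_2>0$ and $(y-y_i,t-t_i)\in[-2w,0]\times(-\eta,\eta)$ for some $i$. Then $F_u$ is concave on $E_u$. Since $y$ has the Cauchy distribution under $\sigma$, the complement of $E$ has measure at most $mw\eta$.

On $U=\{u\in\Sigma:u_2>|u_j|\ \forall j\ne2\}$, the density of $y$ on $(-1,1)$ has a positive lower bound depending only on $n$. On this set,
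$$F(u,t)=u_2\Psi(y,t),\qquad\Psi(y,t)=\sum_ia_i[4+\Phi(y-y_i,t-t_i)]+2\sqrt n\,(t+3).$$
For $u,u'\in U$, inequality (2) reads
$$\mathcal D\Psi\le\partial_t\Psi(y,t)\,[\omega_N(t'-t)-(t'-t)], \tag{5}$$
where
$$\mathcal D\Psi=\Psi(y',t')+\partial_y\Psi(y',t')(y-y')-\Psi(y,t)-\partial_t\Psi(y,t)(t'-t).$$
The operator $\mathcal D$ is linear and vanishes on affine functions.

Suppose $y'>0$, $0<t'<\eta/2$, $-w<y<-w/2$ and $\eta<t<\lambda$. Then $\Phi=\eta-t'$ near $(y',t')$, and $\Phi=-(1-|y|/w)(t-\eta)$ near $(y,t)$. Therefore
$$\mathcal D\Phi=\frac{|y|}w(\eta-t')\ge\frac\eta4. \tag{6}$$

**3. Proof of a).** Take $m=1$, $a_1=1$, $y_1=t_1=0$, $\eta=\varepsilon^{2/3}$ and $w=\lambda=\sqrt\eta$. With $\gamma=\min\{1,(8\sqrt nN)^{-1/2}\}$, consider the subsets of $U\times J$
$$P=\{0<y'<1,\ 0<t'<\eta/2\},\qquad Q=\{-w<y<-w/2,\ \eta<t<\gamma w\}.$$
For small $\eta$, both have measure at least $c_N\eta$. For one pair in each of them, the right side of (5) is at most $2\sqrt n\cdot N\gamma^2w^2/2\le\eta/8$. By (6), inequality (5) fails. By Lemma 3.1 b), a matching set meets $P$ or $Q$ in a null set.

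**4. Proof of b).** Take $\lambda=2$, $w=\eta=1/(4m)$, $y_i=t_i=i/(2m)$ and $a_i=q^i$, where $q>0$ is small. Then $mw\eta\le\varepsilon$ for $m$ large. The $2m$ subsets of $U\times J$
$$P_i=\{\tfrac12<y'<1,\ t_i<t'<t_i+\eta/2\},\qquad Q_i=\{y_i-w<y<y_i-w/2,\ \tfrac34<t<1\}$$
are disjoint. Each has measure at least $c/m$, with $c$ depending only on $n$.

Take one pair in $P_i$ and one in $Q_i$, outside the null set where some term of $\Psi$ is not differentiable. The contributions to $\mathcal D\Psi$ are as follows.

- A term of index $j<i$ contributes nothing, since it equals the same affine function near both points.
- The term of index $i$ contributes at least $q^i\eta/4$, by (6).
- A term of index $j>i$ contributes at most $C(m)q^j$ in absolute value.

For $q$ small enough, $\mathcal D\Psi>0$, and (5) fails with $N=0$. So, for each $i$, a matching set meets $P_i$ or $Q_i$ in a null set. It misses a total measure of at least $c$. $\square$

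## 6 To Be Almost Convexifiable.

We return to a general interval $I=[a,b]$.

### 6.1 Exponential Scalings.

Call $(u,t)\in\Sigma\times(a,b)$ **regular** if $0<F_u'(t)<\infty$ and
$$r_u(t,\tau):=F_u(\tau)-F_u(t)-F_u'(t)(\tau-t)=O_{ap}((\tau-t)^2).$$
The regular pairs form a Borel set $R$. The definition involves one direction only, and no uniformity in the constants.

**Theorem 6.1** *Let $f$ be lsc and quasiconvex, with $S_a$ nonempty and $S_b$ bounded.*

*a) For each $\varepsilon>0$ there are $N>0$ and a finite coercive convex $g$ such that $(g,k_N)$ matches $f$ on $R$ outside a set of $\mu$-measure less than $\varepsilon$.*

*b) Conversely, for any convex $g$ and any $N\ge0$, almost every pair at which $(g,k_N)$ matches $f$ and $F_u'(t)>0$ belongs to $R$.*

*Proof* a) Let $R_j$ be the set of $(u,t)\in R$ such that $a+2/j\le t\le b-2/j$, $1/j\le F_u'(t)\le j$ and
$$\big|\{\tau:|\tau-t|\le\delta,\ |r_u(t,\tau)|>j(\tau-t)^2\}\big|\le\delta/8\qquad\forall\delta\in(0,2/j].$$
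These sets increase to $R$. By Lusin's theorem and Lemma 3.2, we can choose $j$, a compact $W\subseteq R_j$ on which $F$ is continuous, and $\theta$, so that $\mu(R\setminus W^\theta)<\varepsilon$. Put
$$C=4j+3j/\theta,\qquad\delta_0=1/(4jC).$$
We check (2) on $W^\theta$ for $N$ large. Let $s=t'-t\ne0$.

*Case $|s|\le\delta_0$.* Apply Lemma 3.3 with $\delta=|s|$, $K=2j$ and $\ell(\tau)=F_u(t)+F_u'(t)(\tau-t)+4j\delta^2$. Its hypotheses follow from the definition of $R_j$, used at $(v,t')$ with radius $\delta$ and at $(u,t)$ with radius $2\delta$. We get
$$\langle u,x(u',t')\rangle\le F(u,t)+F_u'(t)s+Cs^2.$$
Now $\omega_N(s)-s\ge\frac14\min(Ns^2,|s|)$ for every real $s$. Hence (2) holds when $N\ge4jC$.

*Case $s>\delta_0$.* One has $\langle u,x(u',t')\rangle-F(u,t)\le\operatorname{diam}S_b$. This is at most $\omega_N(\delta_0)/j$ for $N$ large.

*Case $s<-\delta_0$.* Some $\tau\in[t-\delta_0,t-\delta_0/2]$ satisfies $|r_u(t,\tau)|\le j\delta_0^2\le\delta_0/(4j)$. Then
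$$\langle u,x(u',t')\rangle\le F_u(\tau)\le F_u(t)-\delta_0/(4j).$$
Since $F_u'(t)\omega_N(s)\ge-j/N$, inequality (2) holds for $N$ large.

The thresholds on $N$ do not depend on the pairs, so Lemma 3.1 a) applies.

b) Let $A$ be the matching set. The function $G_u\circ k_N$ has a second order expansion at almost every point where it is finite. At a density point of $A_u$, it equals $F_u$ on a set of density one. The assertion follows. $\square$

### 6.2 Arbitrary Scalings.

Assume now that $M(t)=\int_\Sigma F(u,t)\,d\sigma(u)$, half the mean width of $S_t$, is continuous and strictly increasing on $I$. Then every $F_u$ is continuous. Indeed, the one-sided limits of $F(\cdot,t)$ are continuous in $u$, are ordered and have the same mean.

Define a measure $\nu$ on $\Sigma\times I$ by
$$\nu(A)=\int_\Sigma dF_u(A_u)\,d\sigma(u),$$
where $dF_u$ is the Stieltjes measure of $F_u$. Under the map $(u,t)\mapsto\{x:\langle u,x\rangle=F(u,t)\}$, this is the usual motion invariant measure on hyperplanes. It does not depend on how the levels are labelled.

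We say that $f$ is **almost convexifiable** over $I$ if, for each $\varepsilon>0$, some convex $g$ and some scaling $k$ match $f$ outside a set of $\nu$-measure less than $\varepsilon$.

Relabelling the levels, we may assume $M(t)=t$. The marginal of $\nu$ on $I$ is then Lebesgue measure.

**Theorem 6.2** *Let $f$ be lsc and quasiconvex, with $S_a$ nonempty, $S_b$ bounded and $M(t)=t$ on $I$. Then $f$ is almost convexifiable over $I$ if and only if the two following conditions hold.*

1. *$F_u$ is absolutely continuous on $I$ for almost every $u$.*
2. *For almost every $(u,v,t)\in\Sigma\times\Sigma\times I$ with $F_u'(t)>0$ and $F_v'(t)>0$,*
$$\frac{F_u(\tau)-F_u(t)}{F_u'(t)}-\frac{F_v(\tau)-F_v(t)}{F_v'(t)}=O_{ap}((\tau-t)^2). \tag{7}$$

*In that case, the functions $g$ can be taken finite and coercive.*

*Proof* a) Assume that $(g_j,h_j)$ matches $f$ on a Borel set $A^j$ whose complement has $\nu$-measure less than $2^{-j}$, where the $h_j$ are scalings. Let $\kappa$ be a finite measure on $I$ with respect to which all the $dh_j$ are absolutely continuous.

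Let $T$ be a $\kappa$-null Borel set. Then $|h_j(T)|=0$. A concave function maps null sets to null sets, so
$$dF_u(T\cap A^j_u)=|F_u(T\cap A^j_u)|=0.$$
Hence $dF_u\ll\kappa$ for almost every $u$. Let $T_0$ be a Lebesgue null Borel set carrying the singular part of $\kappa$. Since $\nu(\Sigma\times T_0)=|T_0|=0$, one has $dF_u(T_0)=0$ for almost every $u$. Condition 1 follows, and $d\nu=F_u'(t)\,d\mu$.

By the Borel–Cantelli lemma, almost every $(u,t)$ with $F_u'(t)>0$ lies in all but finitely many $A^j$. It is thus enough to prove (7) for almost every $t\in A^j_u\cap A^j_v$ at which both derivatives are positive, with $j,u,v$ fixed. We drop the index $j$.

Consider the points where the concave nondecreasing function $G_u$ is finite and has either no second order expansion or slope zero. They are mapped by $G_u$ to a null set, so the corresponding levels in $A_u$ form a $dF_u$-null set. The same is true for $v$. We may therefore assume that $t$ is a density point of $A_u\cap A_v$ and that, for $\tau$ in this set,
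$$F_u(\tau)-F_u(t)=q_u\xi+O(\xi^2),\qquad F_v(\tau)-F_v(t)=q_v\xi+O(\xi^2),$$
where $\xi=h(\tau)-h(t)$ and $q_u,q_v>0$. Along this set, $\xi/(\tau-t)$ tends to both $F_u'(t)/q_u$ and $F_v'(t)/q_v$. These two numbers have a common value $p>0$. Both quotients in (7) then equal $\xi/p+O((\tau-t)^2)$.

b) Conversely, assume conditions 1 and 2. Call $v$ admissible if $F_v$ is absolutely continuous and condition 2 holds for almost every $(u,t)$. Almost every $v$ is admissible. Put $P_v=\{t\in(a,b):0<F_v'(t)<\infty\}$.

Among the countable unions of sets $P_v$ with $v$ admissible, take one of largest measure. It has full measure in $I$. Otherwise, since $\int F_v'(t)\,d\sigma(v)=1$ for almost every $t$, Fubini's theorem would provide an admissible $v$ which enlarges it.

Given $\varepsilon>0$, we can thus find admissible $v_1,\dots,v_m$ and disjoint compact sets $T_i\subseteq P_{v_i}$ whose union $T$ is nonempty and satisfies $|I\setminus T|<\varepsilon/2$. Cut $I$, at points outside $T$, into finitely many intervals which each meet at most one $T_i$. Set
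$$\Theta(t)=\int_a^t\operatorname{dist}(\tau,T)\,d\tau.$$
Let $h$ be a continuous function whose increments are those of $\Theta+F_{v_i}$ on the intervals meeting $T_i$, and those of $\Theta$ on the other intervals. Then $h$ is absolutely continuous and strictly increasing. Extend it to an increasing homeomorphism of $\mathbb R$.

For $t\in T_i$, one has $h(\tau)-h(t)=F_{v_i}(\tau)-F_{v_i}(t)+O((\tau-t)^2)$ and $h'(t)=F_{v_i}'(t)>0$. By (7), for $\nu$-almost every $(u,t)\in\Sigma\times T$,
$$F_u(\tau)-F_u(t)-\frac{F_u'(t)}{h'(t)}\,[h(\tau)-h(t)]=O_{ap}((\tau-t)^2).$$
At a Lebesgue point $t\in T$ of $h'$, the map $h$ sends sets of density one at $t$ to sets of density one at $h(t)$. So $(u,h(t))$ is regular for $h\circ f$, for $\nu$-almost every $(u,t)\in\Sigma\times T$.

The Stieltjes measure of a monotone function is absolutely continuous on the set where its derivative is finite. Hence, in the new labelling, $\nu$ is absolutely continuous with respect to $\mu$ on the regular set of $h\circ f$. Theorem 6.1 a), applied to $h\circ f$, gives $g$ and $N$ such that $(g,e^{Nh})$ matches $f$ outside a set of $\nu$-measure less than $\varepsilon$. $\square$

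## 7 Differences of Convex Functions.

A function is **d.c.** if it is locally a difference of convex functions. Functions with a locally Lipschitz gradient are d.c., as are their finite maxima and their ratios with nonvanishing denominator. We denote by $\partial f$ the Clarke subdifferential [4] and by $\mathcal H^d$ the Hausdorff measure.

We use a theorem of Fu, Pokorný and Rataj [13, Theorem 3.1]. Let $\psi\ge0$ be d.c. on $\mathbb R^d$, with Clarke subgradients locally bounded away from zero on $\{\psi>0\}$ near $\{\psi=0\}$. Then the set of pairs $(z,\zeta/|\zeta|)$, with $z$ in the boundary of $\{\psi=0\}$, $\zeta\in\partial\psi(z)$ and $|\zeta|\ge1$, has locally finite $(d-1)$-dimensional upper Minkowski content.

Applied to $\psi(x,y)=\max(f(x)-y,0)$, this shows that the graph of $\partial f$ has locally finite $\mathcal H^n$-measure when $f$ is d.c. on $\mathbb R^n$. For a locally Lipschitz gradient, this fact is immediate.

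**Corollary 7.1** *Let $f:\mathbb R^n\to\mathbb R$ be quasiconvex and d.c., with $S_a$ nonempty and $S_b$ bounded. Assume $0\notin\partial f(x)$ whenever $a\le f(x)\le b$. Then almost every pair is regular, and $f$ is almost convexifiable over $I$ by exponential scalings.*

*Proof* On the compact set $X=\{a\le f\le b\}$, the norms of the subgradients exceed some $c>0$. For $a\le t\le f(x)\le b$, a minimizer of $\max(f-t,0)+c|\cdot-x|$ must therefore lie in $S_t$. This gives $\operatorname{dist}(x,S_t)\le(f(x)-t)/c$, so $F_u$ is $1/c$-Lipschitz on $I$.

Since $f$ is locally Lipschitz, the slopes of $F_u$ also have a positive lower bound. Hence $M$ is continuous and strictly increasing, and $\nu\le\mu/c$.

Apply Eilenberg's inequality [11, 2.10.25] to the map $(x,\zeta)\mapsto\zeta/|\zeta|$, which is Lipschitz on the graph of $\partial f$ over $X$. It shows that, for almost every $u$, the compact set
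$$\Gamma=\{(x,\lambda):x\in X,\ \langle u,x\rangle=F_u(f(x)),\ \lambda>0,\ \lambda u\in\partial f(x)\}$$
has finite length. Fix such a $u$.

For $t\in I$, the maximizers of $\langle u,\cdot\rangle$ on $S_t$ form a nonempty convex set on which $f=t$. At each of them, the admissible $\lambda$ form an interval, which is nonempty by the multiplier rule [4]. Thus the maps $(x,\lambda)\mapsto x\mapsto f(x)$ have nonempty connected fibres. By compactness, the part of $\Gamma$ lying over any compact interval of levels is connected.

Suppose $p=F_u'(t)$ exists at $t\in(a,b)$, and let $x$ be a maximizer at level $t$. For $y$ near $x$,
$$\langle u,y\rangle\le F_u(f(y))=\langle u,x\rangle+p\,(f(y)-f(x))+o(|y-x|).$$
Hence $u/p\in\partial f(x)$ and $(x,1/p)\in\Gamma$.

The length of a connected set is at least its diameter. So the variation of $1/F_u'$, over the set where it is defined, is at most $2\mathcal H^1(\Gamma)$. It follows that $F_u'$ has bounded variation, and $F_u$ has a second order expansion almost everywhere. Theorem 6.1 a) concludes. $\square$

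**Example 7.1** A Hölder continuous gradient is not enough. Let $\lambda_j=2^{j!}$ and
$$\gamma(t)=c\sum_{j\ge1}\lambda_j^{-2}\ln\lambda_j\,\cos\lambda_jt,$$
with $c>0$ so small that $|\gamma'|\le1/2$. The balls $S_t=\gamma(t)e_1+tB$, $t\ge0$, define a Lipschitz quasiconvex function $f$. By the implicit function theorem, on $\{f>0\}$ it is locally $C^{1,\alpha}$ for every $\alpha<1$, with nonzero gradient.

Take $I=[1,2]$. Here $F_u(t)=t+u_1\gamma(t)$ and $M(t)=t$. The left side of (7) equals
$$\frac{u_1-v_1}{F_u'(t)F_v'(t)}\,[\gamma(\tau)-\gamma(t)-\gamma'(t)(\tau-t)].$$
Suppose that $f$ is almost convexifiable. Then, for almost every $t$, there are numbers $s_j\in[1/\lambda_j,2/\lambda_j]$ for which $s_j^{-2}[\gamma(t+s_j)+\gamma(t-s_j)-2\gamma(t)]$ stays bounded.

In this quotient, the $j$-th term of the series has absolute value at least $c'\ln\lambda_j\,|\cos\lambda_jt|$, with $c'>0$. The other terms add up to $o(\ln\lambda_j)$. Thus $\cos\lambda_jt\to0$ almost everywhere, which contradicts $\int_1^2\cos^2\lambda_jt\,dt\to1/2$. So $f$ is not almost convexifiable.

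## 8 The Ratio $x_2/x_1$, Seen from Both Sides.

Crouzeix [8] showed that the ratio is not convexifiable on any neighborhood of any point of the positive orthant. The picture depends on whether one measures hyperplanes or points. Part b) below adapts the familiar argument on non-parallel linear level sets [2,19,20].

**Proposition 8.1** *a) Let $f(x)=x_2/x_1$ on a closed disc contained in the open positive orthant, and $f=+\infty$ elsewhere. Then $f$ is almost convexifiable, by exponential scalings, over the interval of its finite values.*

*b) For any convex $g$ and any strictly increasing $k$, the set $\{x>0:g(x)=k(x_2/x_1)\}$ has Lebesgue measure zero.*

*Proof* a) The level sets grow continuously and strictly, and hence so does $M$. Each $F_u$ is continuous and semialgebraic, hence piecewise analytic. So $d\nu=F_u'(t)\,d\mu$, and $\nu$-almost every pair is regular. Theorem 6.1 a) applies.

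b) Suppose that the set has positive measure. Then uncountably many rays $x_2=tx_1$ contain three of its points. A convex function which takes the same value at three aligned points is constant between them. Hence there are rationals $0<\alpha<\beta$ and an uncountable set $T$ such that $g(r,rt)=k(t)$ for all $r\in[\alpha,\beta]$ and $t\in T$.

Let $t_1<t_2<t_3$ be in $T$. The segment from $(\alpha,\alpha t_1)$ to $(\beta,\beta t_3)$ crosses the ray of slope $t_2$. Convexity at the crossing point gives
$$\frac{k(t_3)-k(t_2)}{t_3-t_2}\ge\frac\beta\alpha\cdot\frac{k(t_2)-k(t_1)}{t_2-t_1}.$$
Choose four points of $T$ with infinitely many points of $T$ between the second and the third. Insert $m$ of these points and iterate the inequality. The slope of $k$ between the last two points is at least $(\beta/\alpha)^m$ times its positive slope between the first two. This is impossible for $m$ large. $\square$

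## 9 Conclusion

For Lipschitz quasiconvex functions with compact level sets, the concavity test on support functions tolerates errors on a small set, provided a scaling is allowed. Errors on a set of measure $\varepsilon$ cost a set of hyperplanes of measure of order $\varepsilon^{2/3}$, and this order is exact. When the mean width is continuous and strictly increasing, convexifiability outside arbitrarily small sets of hyperplanes is decided by two directions at a time. It holds for functions, such as the ratio on a disc, which agree with a scaled convex function only on null sets of points. Unbounded level sets, and the best dependence of Theorem 4.1 on $N$ and $n$, are not treated here.
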